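# Limits of Verifiable Conditions for Strong Structural Controllability of Undirected Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi, Haeri, and Mesbahi used signed zero forcing to give a sufficient condition for strong structural controllability of signed networks. We ask how close any sufficient condition with certificates checkable in polynomial time can come to the minimum number of control nodes of an undirected signed network on $n$ nodes. Their condition can miss by a factor of order $n$. We give one that misses by a factor $O(n/\log n)$. Unless NP = coNP, every such condition demands $\Omega(n)$ control nodes on infinitely many networks for which $n^\varepsilon$ suffice, even when all weights are positive and there are no self-loops. If unsatisfiability of 3-CNF formulas with $s$ clauses cannot be certified in time $2^{O(s^\alpha)}$ for any $\alpha<1$, then $n^\varepsilon$ can be replaced by $(\log n)^{1+\varepsilon}$, so the exponent of the logarithm is optimal. The obstruction lies in the zero eigenvalue: for positive and for negative eigenvalues, a new forcing rule needs $O(k^3)$ control nodes whenever $k$ suffice.

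## I. Introduction

The weights of a network are rarely known, so one looks for control nodes that work for every admissible choice of weights. When only the zero-nonzero pattern is given, this is strong structural controllability [2], which is characterized by zero forcing sets [3], [4].

Often the signs of the weights are known as well. The resulting notion of sign controllability was studied in [5]–[7], and it is hard to decide exactly for unsymmetric classes of matrices [6], [7]. The hardness goes back to the recognition of sign patterns that force full rank [8]. For symmetric matrices, it is hard to decide whether the signs determine the inertia [9]. These results concern exact decisions. They leave room for an efficient sufficient condition that asks for only a few more control nodes than necessary. For a fully known system matrix, the minimum number of control nodes is hard to approximate within a logarithmic factor [10].

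Mousavi, Haeri, and Mesbahi [1] proposed a combinatorial sufficient condition. They play the signed zero forcing game of Goldberg and Berman [11] three times, once each for the zero, positive, and negative eigenvalues. A set that wins all three games controls any network whose pattern admits only real eigenvalues, and in particular any undirected network. Another sufficient condition, for diffusively coupled networks, appears in [12]. A $4\times4$ example in [11] shows that the signed game can overestimate the maximum nullity by one. We know of no earlier bound on how many control nodes an arbitrary efficient condition must waste.

In this paper we study that question for undirected networks. Call a sufficient condition *verifiable* if it has certificates that can be checked in polynomial time, such as a list of moves in a game. Its *loss* is the worst ratio between the number of control nodes it demands and the true minimum. Actuating every node has loss at most $n$, and the condition of [1] has loss of order $n$ (Example 1).

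The main result (Theorem 2) is that no verifiable condition has loss $O(n^{1-\varepsilon})$ unless NP = coNP. Under a quantitative form of this assumption, none has loss $O(n/(\log n)^{1+\varepsilon})$. Theorem 3 gives, unconditionally, a verifiable condition with loss $O(n/\log n)$. Under the quantitative assumption, therefore, the condition of [1] can be improved in the worst case by one logarithm and by no higher power of it.

The positive and negative games can be improved much further. A rule based on sign-nonsingular blocks needs at most $k+4k^3$ nodes when $k$ suffice (Theorem 1). This gives loss $O(n^{2/3})$ on networks in which no diagonal entry is prescribed to be zero.

## II. Preliminaries

Logarithms are to base 2, and we identify $+,-,0$ with $1,-1,0$. An undirected *signed graph* $G$ on a set $V$ of $n$ nodes is given by a symmetric pattern $P$. Its off-diagonal entries lie in $\{+,-,0\}$, and its diagonal entries in $\{+,-,0,?\}$. The class $\mathcal Q(G)$ consists of the real symmetric matrices with these signs, where $?$ is unrestricted. We call $G$ *plain* if all edges are positive and all diagonal entries are $0$.

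A node is not counted as its own neighbor, and $N[v]$ consists of $v$ and its neighbors. For $X\subseteq V$, the *boundary* $\partial X$ is the set of nodes of $X$ with a neighbor outside $X$.

We also use rectangular patterns $H\in\{+,-,0\}^{q\times p}$. We call their columns *variables* and write their rows as signed sums of variables. A sign vector $\xi$ *balances* row $r$ if the *terms* $H_{rj}\xi_j$ are all zero or include both signs. It is a *solution* if it balances every row, and it is *full* if it has no zero entry. Magnitudes can be chosen row by row, so the solutions are exactly the sign vectors of kernel vectors of matrices with pattern $H$.

Let $\tau(H)$ be the least size of a set of variables that meets the support of every nonzero solution. A square pattern with $\tau(H)=0$ is *sign-nonsingular*.

The next lemma is a signed form of a theorem of Seymour [13].

**Lemma 1.** *Let $R$ be a minimal set of rows with no full solution, and let $S$ be the set of variables occurring in $R$. Then $R$ has no nonzero solution on $S$, and $|R|\ge|S|\ge1$.*

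*Proof.* Clearly $S\neq\emptyset$. Suppose $\xi\ne0$ is a solution on $S$. The rows whose terms all vanish form a proper subset of $R$, so they have a full solution $\eta$. Replacing the zeros of $\xi$ by the entries of $\eta$ gives a full solution of $R$, a contradiction. Hence a matrix with this pattern has independent columns, and $|R|\ge|S|$. ∎

### A. Problem Formulation

Consider the network
$$\dot x=Ax+Bu,\qquad A\in\mathcal Q(G),$$
where the columns of $B$ are the unit vectors of a set $Z\subseteq V$ of *control nodes*. We say that $Z$ *controls* $G$ if $(A,B)$ is controllable for all $A\in\mathcal Q(G)$. By the Popov–Belevitch–Hautus test, this means that no $A\in\mathcal Q(G)$ has an eigenvector vanishing on $Z$. If this holds for the eigenvectors of positive eigenvalues, $Z$ *controls the positive eigenvalues*, and likewise for the negative and zero eigenvalues. Let $\kappa(G)\ge1$ be the least size of a set that controls $G$.

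**Definition 1.** A *verifiable condition* is a set $\mathcal C$ of pairs $(G,Z)$ that belongs to NP, contains every pair $(G,V)$, and contains only pairs in which $Z$ controls $G$. Let $\kappa_{\mathcal C}(G)$ be the least $|Z|$ with $(G,Z)\in\mathcal C$. The *loss* of $\mathcal C$ is the maximum of $\kappa_{\mathcal C}(G)/\kappa(G)$ over graphs with at most $n$ nodes.

**Lemma 2.** *Let $\lambda\in\mathbb R$, and let $\xi$ be a sign vector with support $W$. There are $A\in\mathcal Q(G)$ and $\nu$ with sign vector $\xi$ such that $A\nu=\lambda\nu$ if and only if:*

1. *$\xi$ balances the rows of $P[V\setminus W,W]$;*
2. *there are numbers $y_v>0$ and $w_{uv}=w_{vu}$, for $u,v\in W$, such that $\sum_{u\in W}w_{uv}=\lambda y_v$, and $\operatorname{sign}w_{uv}=P_{uv}\xi_u\xi_v$ whenever $P_{uv}\ne{?}$.*

*Proof.* For necessity, take $y_v=\nu_v^2$ and $w_{uv}=A_{uv}\nu_u\nu_v$. Conversely, put $\nu_v=\xi_v\sqrt{y_v}$ and $A_{uv}=w_{uv}/(\nu_u\nu_v)$ on $W$. The weight of an edge between $v\notin W$ and $W$ affects only the equation of $v$. By 1), these weights can be chosen to satisfy that equation. ∎

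By scaling, only $\lambda\in\{-1,0,1\}$ matters, and 2) can be tested by linear programming. Controllability is therefore in coNP. If NP = coNP, it is itself a verifiable condition with loss 1. A lower bound for all verifiable conditions must therefore assume at least NP ≠ coNP.

## III. Zero Forcing Games

We first determine the order of the loss of the condition of [1]. We then introduce a new rule for nonzero eigenvalues.

### A. Signed Zero Forcing Sets

When every diagonal entry is $?$, the three games of [1] coincide. The control nodes start black, white nodes may be marked with a sign, and the aim is to blacken all nodes. The moves are as follows.

1. A black node with exactly one white neighbor blackens it.
2. A black node blackens its white neighbors if all are marked and their terms have the same sign.
3. A black node marks its only unmarked white neighbor if the terms of its other white neighbors have the same sign.
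4. If no white node is marked, one may be marked.

**Example 1.** Let
$$F=\begin{bmatrix}0&+&+&+\\-&0&+&-\\-&-&0&+\\-&+&-&0\end{bmatrix}.$$
Since $FF^T=3I$, we have $|\det F|=9$. The determinant has exactly nine nonzero terms, so they share a sign and $F$ is sign-nonsingular.

Take layers $L_1,\dots,L_{n/4}$ of four nodes each, with $P[L_i,L_{i+1}]=F$, no other edges, and all diagonal entries $?$. An eigenvector that vanishes on $L_1,\dots,L_i$ vanishes on $L_{i+1}$, by the equations of $L_i$. Thus $\kappa(G)\le4$, and every eigenvalue has multiplicity at most 4.

Now suppose some layer starts entirely white. Every node outside it has zero or three neighbors in it. Move 1 cannot be the first to blacken one of its nodes. Moves 2 and 3 can affect it only after two of its nodes are marked, and move 4 cannot supply the second mark. So the layer stays white, and every winning set has at least $n/4$ nodes. Both the controllability condition and the multiplicity bound of [1] are off by a factor of at least $n/16$ on this graph.

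### B. Block Zero Forcing Sets

Call a node $v$ *rigid* if $P_{vv}\in\{0,-\}$. As in [1], let $P^-$ agree with $P$ off the diagonal, and have diagonal entry $-$ at rigid nodes and $?$ elsewhere. For $\lambda>0$, the matrix $A-\lambda I$ has pattern $P^-$.

***Block coloring rule:*** Let $W$ be the set of white nodes. Choose a nonempty $S\subseteq W$ and a set $R$ of $|S|$ nodes, each black or rigid, with $N[v]\cap W\subseteq S$ for all $v\in R$. If $P^-[R,S]$ is sign-nonsingular, blacken $S$.

**Definition 2.** A set of initially black nodes is a *positive block zero forcing set* if this rule can blacken all nodes. A *negative block zero forcing set* is defined in the same way, with $-P$ in place of $P$.

Sign-nonsingularity is decidable in polynomial time [14], [15], so a list of moves can be checked efficiently.

For $D\subsetneq V$ and $W=V\setminus D$, let $H_D$ be the submatrix of $P^-$ with columns $W$, whose rows are $\partial D$ and the rigid nodes of $W$. An edge $uv$ is *aligned* under $\xi$ if $P_{uv}\xi_u\xi_v=+$. A full sign vector on $W$ balances the row of a rigid node $v\in W$ exactly when $v$ has an aligned edge.

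**Lemma 3.** *If $H_D$ has a full solution, then no subset of $D$ controls the positive eigenvalues.*

*Proof.* Extend the solution by zeros and apply Lemma 2 with $\lambda=1$. Condition 1) holds. On edges inside $W$, put $w_{uv}=n$ if $uv$ is aligned and $w_{uv}=-1$ otherwise. Then $d_v=\sum_{u\ne v}w_{uv}$ is positive at rigid nodes. Take $y_v=d_v$ if $P_{vv}=0$, $y_v=d_v/2$ if $P_{vv}=-$, and $y_v=|d_v|+1$ otherwise. In each case $w_{vv}=y_v-d_v$ has an admissible sign. ∎

We will use the following *extension step* twice. Let $I\subseteq W$ contain no isolated node of $G[W]$. Suppose some nodes of $W$ have been given nonzero signs, and every signed node of $I$ has an aligned edge. Then all of $W$ can be signed so that every node of $I$ has one. Indeed, for an unsigned $v\in I$, take a neighbor $u\in W$, sign $u$ if necessary, and sign $v$ to align $uv$. Repeat, and finally sign the remaining nodes arbitrarily.

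**Theorem 1.** *Let $G$ be an undirected signed graph. Every positive block zero forcing set controls the positive eigenvalues. Conversely, every set $Z$ of $k$ nodes that controls the positive eigenvalues lies in a positive block zero forcing set of size at most $k+4k^3$. The same holds for negative eigenvalues.*

*Proof.* It suffices to treat positive eigenvalues. If an eigenvector $\nu$ for $\lambda>0$ vanishes on the black nodes, a move gives $(A-\lambda I)[R,S]\,\nu_S=0$, so $\nu_S=0$. This proves the first statement.

For the converse, start with $D=Z$. While $D\neq V$, Lemma 3 shows that $H_D$ has no full solution. Take $R$ and $S$ as in Lemma 1, and replace $D$ by $D\cup S$. We have $R\subseteq\partial D\cup S$, and no node of $R$ lies in the new boundary. Hence
$$|\partial(D\cup S)|\le|\partial D|-(|R|-|S|).$$
So the boundary never exceeds $k$, and at most $k$ steps have $|R|>|S|$. The other steps are moves of the block rule.

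We claim that in a step with $|R|>|S|$ there is a set $C\subseteq S$, with $|C|\le4k^2$, such that every node of $S\setminus C$ is rigid and has all its neighbors in $D\cup C$. This proves the theorem. We add all these sets $C$ to $Z$, and at the corresponding step we blacken each $v\in S\setminus C$ by the $1\times1$ block $P^-_{vv}$. The other moves remain valid, because the sets $S$ of different steps are disjoint.

To prove the claim, put $R_0=R\cap D$ and $I=R\setminus D\subseteq S$. Then $|S\setminus I|\le|R_0|\le k$. No $v\in I$ is isolated in $G[W]$, since minimality would then give $R=S=\{v\}$.

Every $v\in I$ has a neighbor in $R_0$. To see this, take a full solution of $R\setminus\{v\}$. It aligns no edge at $v$. Reversing the sign of $v$ therefore balances all rows of $I$, so it must unbalance a row of $R_0$.

Fix $r\in R_0$ and a full solution of $R\setminus\{r\}$. For each other row of $R_0$, keep the signs of two nodes with opposite terms. For each of these nodes that lies in $I$, also keep an aligned neighbor. This signs a set $T$ of at most $4(k-1)$ nodes.

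Call $a\in S\setminus T$ *free* if $a\notin I$ or $a$ has a neighbor in $S\setminus T$. A free node can be given either sign, adding at most two nodes to $T$, so that every signed node of $I$ still has an aligned edge. If this could be done for two neighbors of $r$ in succession, we could balance $r$. The extension step would then give a full solution of $R$.

So there is a set $T_r$ of at most $4k-2$ nodes for which no neighbor of $r$ is free. The set $C=(S\setminus I)\cup\bigcup_{r\in R_0}T_r$ has the required properties. ∎

**Corollary 1.** *On undirected signed graphs with no diagonal entry $0$, some verifiable condition has loss at most $3n^{2/3}$.*

*Proof.* Require $Z$ to contain a positive and a negative block zero forcing set. Here $A+\epsilon I\in\mathcal Q(G)$ for $A\in\mathcal Q(G)$ and small $\epsilon>0$, so $Z$ also controls the zero eigenvalue. With $k=\kappa(G)$, at most $k+8k^3$ nodes are needed. The ratio is at most $\min\{9k^2,n/k\}\le3n^{2/3}$. ∎

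## IV. A Lower Bound for All Verifiable Conditions

In this section we show that zero diagonal entries change the picture. We first build a network from many copies of a pattern. One small set of nodes controls the nonzero eigenvalues of the whole network, while the zero eigenvalue must be controlled in each copy separately. The kernel computation is the standard one for a symmetric saddle-point matrix; compare [9].

**Lemma 4.** *Given a $q\times p$ pattern $H$ and an integer $\ell\ge1$, one can construct, in time polynomial in $p,q,\ell$, a plain graph $G$ with $\ell(9p+7q)$ nodes such that*
$$\ell\,\tau(H)\le\kappa(G)\le\ell\,\tau(H)+2(p+q).$$

*Proof.* For each variable $x$, add a variable $\bar x$ and a row $x+\bar x$, and replace each occurrence of $-x$ by $+\bar x$. Solutions satisfy $\xi_{\bar x}=-\xi_x$. So the new pattern $H'$ is nonnegative, has $p+q$ rows and $2p$ columns, and has $\tau(H')=\tau(H)$.

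The graph consists of $\ell$ cells in sequence. A cell has a node $x_j$ for each column of $H'$ and nodes $y_r,a_r,b_r,c_r,c'_r,d_r,d'_r$ for each row. The edges are:

- $x_jy_r$ whenever $H'_{rj}=+$;
- the triangle $y_ra_rb_r$;
- the paths $y_rc_rd_r$ and $b_rc'_rd'_r$;
- edges from $c_r$ to $y_r$ of the next cell, and from $c'_r$ to $a_r$ of the next cell.

Let $A\in\mathcal Q(G)$ and $A\nu=\lambda\nu$.

*Case $\lambda\ne0$.* Suppose $\nu$ vanishes on all earlier cells and on all $y_r,a_r$ of the current cell. The equations of $x_j,a_r,b_r,y_r$, in this order, show that it vanishes at $x_j,b_r,c'_r,c_r$, respectively. It vanishes at $d_r,d'_r$ by their own equations. The equations of $c_r,c'_r$ then show that it vanishes at $y_r,a_r$ of the next cell. Hence the $2(p+q)$ nodes $y_r,a_r$ of the first cell control all nonzero eigenvalues.

*Case $\lambda=0$.* The equations of the leaves $d_r,d'_r$ show that $\nu$ vanishes at every $c_r,c'_r$. Fix a cell, and let $\tilde H$ be the matrix of weights between its $y$-nodes and its $x$-nodes. Eliminating $\nu_{a_r}$ and $\nu_{b_r}$ by the equations of $b_r$ and $a_r$ leaves
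$$(\tilde H\nu_x)_r=\omega_r\nu_{y_r},\qquad \tilde H^T\nu_y=0,\qquad \omega_r=\frac{2A_{y_ra_r}A_{y_rb_r}}{A_{a_rb_r}}>0 .$$
Thus $\sum_r\omega_r\nu_{y_r}^2=\nu_y^T\tilde H\nu_x=0$. It follows that $\nu$ vanishes at all $y_r,a_r,b_r$, and then, by the equations of $c_r,c'_r$, at all $d_r,d'_r$.

Hence $\ker A$ is the direct sum of the spaces $\ker\tilde H$ over the cells. Each $\tilde H$ is an arbitrary matrix with pattern $H'$. So a set controls the zero eigenvalue exactly when, in every cell, it meets the support of every nonzero solution of $H'$. Both bounds follow. ∎

Together with the hardness of deciding $\tau(H)=0$ [8], Lemma 4 already excludes loss $O(n^{1-\varepsilon})$ unless NP = coNP. To force a constant fraction of all nodes, and to reach the correct power of the logarithm, we need patterns for which $\tau$ is either zero or linear in their size. We construct them by placing local tests on the edges of an expander, an idea taken from expander codes [16].

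For every fixed even $d\ge4$ and all large $\mu$, one can construct in polynomial time a $d$-regular graph on $\mu$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt d$ [17, Thm. 1.3]. Let $e(X,Y)$ count the adjacent pairs in $X\times Y$. Such a graph satisfies [18, Sec. 9.2]
$$e(X,Y)\le\frac{d|X||Y|}{\mu}+2\sqrt{d|X||Y|},\tag{1}$$
$$e(X,X^c)\ge(d-2\sqrt d)\frac{|X||X^c|}{\mu}.\tag{2}$$

Each clause of a 3-CNF formula has one to three literals, on distinct variables. The formula is *$\gamma$-far* if every assignment falsifies at least a fraction $\gamma$ of its clauses.

**Lemma 5.** *Fix $\gamma\in(0,1)$ and $K\ge1$. There are $\delta>0$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula with a sufficiently large number $m$ of clauses, each variable occurring in at most $K$ of them, it outputs a pattern $H$ with $O(m)$ rows and columns such that:*

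1. *if the formula is $\gamma$-far, then $\tau(H)=0$;*
2. *if the formula is satisfiable, then $\tau(H)>\delta m$.*

*Proof.* Fix an integer $a>12/\gamma$ and put $M=64a$. Fix an even perfect square $\Delta$ with $\sqrt\Delta>400M/\gamma$. Set
$$\theta=8\sqrt\Delta,\qquad t=3\theta,\qquad g=a\theta,\qquad \mu=\lceil m/g\rceil .$$
Take expanders $\Gamma$ and $\Gamma'$ as above on $\{1,\dots,\mu\}$, of degrees $\Delta$ and $M$. Divide the clauses into groups $1,\dots,\mu$ of size at most $g$. Split the edges of $\Gamma$ into two sets $E_1,E_2$ whose sizes differ by at most one.

The variables of $H$ are:

- the variables $x$ of the formula;
- a variable $z_e$ for each edge $e$ of $\Gamma$;
- a *slot* $\pi_{j,\beta}$ for each clause $j$ and each $\Gamma'$-neighbor $\beta$ of its group.

*Bin* $\beta$ consists of the $\Delta$ variables $z_e$ with $e$ incident to $\beta$, and the at most $gM$ slots $\pi_{j,\beta}$. The rows of $H$ are:

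- for each bin and any two disjoint $t$-element subsets $X,Y$ of it, the row $\sum_{v\in X}v-\sum_{v\in Y}v$;
- for each clause $j$, the sum of its literals, written as $+x$ or $-x$, minus $\sum_\beta\pi_{j,\beta}$;
- for each formula variable $x$, the row $x+\sum_{e\in E_1}z_e-\sum_{e\in E_2}z_e$.

Bins have bounded size, so there are $O(m)$ rows and columns.

Call a bin *positive* if fewer than $t$ of its entries differ from $+$, and *negative* if fewer than $t$ differ from $-$. Its rows are all balanced exactly when it is positive, negative, or identically zero. Sufficiency is immediate. In any other case, sort the entries and let $X$ be the top $t$ and $Y$ the bottom $t$; these are disjoint since $\Delta\ge2t$. The terms of this row are nonnegative and not all zero.

*Proof of 1).* Let $\xi$ be a nonzero solution. If all bins were zero, the rows of the third kind would give $\xi=0$. Let $U_+$ and $U_-$ be the sets of positive and negative bins. Replacing $\xi$ by $-\xi$ if necessary, assume $|U_+|\ge|U_-|$, so that $U_+\ne\emptyset$.

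An edge of $\Gamma$ leaving $U_+$ either has a sign other than $+$ in a positive bin, or has sign $+$ in a negative bin. There are at most $2t|U_+|$ such edges. By (2), at most $4t\mu/\Delta$ bins lie outside $U_+$. The number of slots with a sign other than $+$ is therefore at most
$$t\mu+gM\frac{4t\mu}{\Delta}=g\mu\Big(\frac3a+\frac{96M}{\sqrt\Delta}\Big)<\frac{\gamma g\mu}{2}\le\gamma m .$$
Declare $x$ true exactly when $\xi_x=+$. A clause whose slots are all $+$ has a literal with a positive term, so it is satisfied. Fewer than $\gamma m$ clauses are falsified, and the formula is not $\gamma$-far.

*Proof of 2).* Choose $\delta>0$ so small that, for all large $m$,
$$4\delta m+1+MK(1+3g)\delta m\le\mu/\sqrt\Delta.\tag{3}$$
Given a set $S$ of at most $\delta m$ variables, we construct a nonzero solution that vanishes on $S$.

For a set $U$ of bins, let $e(U)$ count the edges of $\Gamma$ inside $U$. Call a group *dead* if all its $\Gamma'$-neighbors lie in $U$, and let $f(U)$ count the dead groups. If $|U|\le\mu/\sqrt\Delta$, then (1) gives
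$$2e(U)\le3\sqrt\Delta\,|U|,\qquad Mf(U)\le\tfrac12Mf(U)+2\sqrt{Mf(U)|U|}.$$
Thus $e(U)\le\theta|U|/4$ and $f(U)\le|U|/(4a)$. The quantity
$$\Phi(U)=|U|-e(U)/\theta-af(U)$$
therefore lies between $|U|/2$ and $|U|$.

Let $U_0$ be the set of bins that meet $S$, so $|U_0|\le2|S|$. Fix $U\supseteq U_0$ minimizing $\Phi$ subject to $|U|\le\mu/\sqrt\Delta$. Then $|U|\le2\Phi(U_0)\le4|S|$, and so $f(U)\le|S|$.

Call a formula variable *erased* if it lies in $S$ or occurs in a dead group. Call a group *damaged* if it is not dead and an erased variable occurs in it. There are at most $K(1+3g)|S|$ damaged groups.

By (3), the size constraint on $U$ still holds if we add one bin, or all $\Gamma'$-neighbors of a set $J$ of damaged groups. Neither change can decrease $\Phi$. Since $e$ and $f$ are monotone, we obtain:

- every bin outside $U$ has at most $\theta$ edges of $\Gamma$ into $U$;
- every set $J$ of damaged groups has at least $a|J|$ neighbors in $\Gamma'$ outside $U$.

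By Hall's theorem, each damaged group can be assigned $a$ neighboring bins outside $U$, with no bin assigned twice. Distribute the group's clauses among its bins, at most $\theta$ to each. If clause $j$ goes to bin $\beta$, give $\pi_{j,\beta}$ the sign $-$.

Give the value $0$ to the erased variables and to all variables in bins of $U$. Give the sign $+$ to all other slots and edge variables. Sign the remaining formula variables by a satisfying assignment. The resulting vector vanishes on $S$, and we check that it is a nonzero solution.

Bins in $U$ are zero. Every other bin has at most $2\theta<t$ entries different from $+$, so it is positive.

The row of a clause in a dead group has only zero terms. A clause in a damaged group has one negative slot and at least $a-1$ positive ones. Every other clause has a true literal and a positive slot. So all clause rows are balanced.

Finally, at most $\Delta|U|\le\sqrt\Delta\,\mu<\lfloor\Delta\mu/4\rfloor$ edges of $\Gamma$ meet $U$. Hence both $E_1$ and $E_2$ contain an edge with sign $+$. This balances the rows of the third kind and shows that the vector is nonzero. ∎

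We use the quasilinear PCP theorem in its bounded-occurrence form. The inequality $m\ge s$ below can be arranged by taking disjoint copies.

**Proposition 1** ([19], [20], with [21]). *There are constants $\gamma\in(0,1)$, $K$, $c$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to 3-CNF formulas with $m$ clauses, where $s\le m=O(s\log^cs)$ and each variable occurs in at most $K$ clauses. It sends satisfiable formulas to satisfiable ones, and unsatisfiable formulas to $\gamma$-far ones.*

The sharper half of the main result needs a quantitative form of NP ≠ coNP.

**Hypothesis 1.** *There is no $\alpha<1$ for which unsatisfiable 3-CNF formulas with $s$ clauses can be recognized in nondeterministic time $2^{O(s^\alpha)}$.*

This is a nondeterministic version of the weak exponential time hypothesis; see [22] for hypotheses of this form and their use with [19]. Unlike the nondeterministic exponential time hypothesis of [23], it allows running times such as $2^{s/\log s}$.

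**Theorem 2.** *There is an absolute constant $\delta_0>0$ such that the following holds for every verifiable condition $\mathcal C$ and every $\varepsilon>0$.*

1. *If NP ≠ coNP, there are plain graphs with arbitrarily many nodes $n$ such that $\kappa(G)\le n^\varepsilon$ and $\kappa_{\mathcal C}(G)\ge\delta_0n$.*
2. *Under Hypothesis 1, the same holds with $\kappa(G)\le(\log n)^{1+\varepsilon}$.*

*In particular, the loss of $\mathcal C$ is not $O(n^{1-\varepsilon})$ under the first assumption, and not $O(n/(\log n)^{1+\varepsilon})$ under the second.*

*Proof.* Given a formula $\varphi$ with a large number $s$ of clauses and an integer $\ell$, apply Proposition 1, Lemma 5, and Lemma 4 in turn. In time polynomial in $s$ and $\ell$, we obtain a plain graph $G$ with $\ell\le n\le C_0\ell m$ nodes, where $C_0$ is an absolute constant. Fix a positive rational $\delta_0\le\delta/C_0$. Then
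$$\begin{aligned}\varphi\text{ satisfiable}&\ \Rightarrow\ \kappa(G)\ge\ell\delta m\ge\delta_0n,\\ \varphi\text{ unsatisfiable}&\ \Rightarrow\ \kappa(G)=O(s\log^cs).\end{aligned}\tag{4}$$

For 1), put $h(n)=n^\varepsilon$ and $\ell=s^{\lceil2/\varepsilon\rceil}$. For 2), put $h(n)=(\log n)^{1+\varepsilon}$ and $\ell=2^{\lceil s^\alpha\rceil}$, where $\alpha$ is rational and $1/(1+\varepsilon)<\alpha<1$. In both cases, a large unsatisfiable formula gives $\kappa(G)\le h(\ell)\le h(n)$.

Suppose every sufficiently large plain graph with $\kappa(G)\le h(n)$ has $\kappa_{\mathcal C}(G)<\delta_0n$. By (4), a large formula $\varphi$ is then unsatisfiable if and only if $(G,Z)\in\mathcal C$ for some $Z$ with $|Z|<\delta_0n$. Guessing $Z$ and its certificate recognizes unsatisfiable formulas in nondeterministic time polynomial in $s$ and $\ell$. In case 1) this gives NP = coNP. In case 2) it contradicts Hypothesis 1.

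The last statement follows by applying 1) and 2) with $\varepsilon/2$. ∎

The gap (4) also shows that, unless P = NP, no polynomial-time algorithm approximates $\kappa$ on plain graphs within a factor $O(n^{1-\varepsilon})$.

## V. A Condition That Saves a Logarithm

We now show that the exponent $1+\varepsilon$ in the loss bound cannot be lowered to 1. The first step is a lower bound on the number of control nodes that holds for every choice of signs. For the classical zero forcing number, a bound by treewidth is known [24]. Example 1 shows that we cannot deduce ours from it.

We use the duality theorem of [25]. A graph of treewidth at least $h-1$ has a *bramble of order at least $h$*. This is a family of connected node sets, any two of which intersect or are joined by an edge, such that no set of fewer than $h$ nodes meets all of them.

**Lemma 6.** *If a set $Z$ of $k$ nodes controls the positive eigenvalues of an undirected signed graph $G$, then $G$ has treewidth at most $5k+1$.*

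*Proof.* Suppose there is a bramble of order at least $h=5k+3$. Call a set *small* if it misses some member of the bramble. Subsets of small sets are small, and so are sets with fewer than $h$ nodes.

If $X,Y$ are small and $|\partial X|+|\partial Y|<h$, then $X\cup Y$ is small. Indeed, some member misses both boundaries. If it met $X$, it would lie in $X\setminus\partial X$, so it could neither intersect nor be adjacent to a member missing $X$. The same applies to $Y$.

Among the small sets containing $Z$, choose $D$ with $|\partial D|$ minimum and, subject to this, $|D|$ maximum. Then $|\partial D|\le k$ and $W=V\setminus D\ne\emptyset$. We construct a full solution of $H_D$, contrary to Lemma 3.

For $v\in\partial D\cup W$ put $\sigma(v)=N[v]\cap W$, and for $T\subseteq W$ put
$$\psi(T)=|T|-|\{v:\sigma(v)\subseteq T\}|.$$
Then $\psi(T)=|\partial(D\cup T)|-|\partial D|$. By the choice of $D$,
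$$\psi(T)\ge1\quad\text{whenever }T\ne\emptyset\text{ and }D\cup T\text{ is small}.\tag{5}$$

Following an argument of Lovász [26], delete elements from the sets $\sigma(v)$ with $v\in\partial D$, for as long as they stay nonempty and (5) stays true. From now on, $\sigma$ and $\psi$ refer to the reduced sets. At most $k$ sets have changed, so $|\partial(D\cup T)|\le\psi(T)+2k$. Applying (5) to singletons shows that no $\sigma(v)$ is a singleton. In particular, $G[W]$ has no isolated node.

We claim that $|\sigma(v)|=2$ for all $v\in\partial D$. Suppose $\sigma(v)$ contains distinct nodes $a,b,c$. Since $a$ cannot be deleted, there is a set $T_a$ with $D\cup T_a$ small, $\psi(T_a)=1$, and $\sigma(v)\setminus T_a=\{a\}$. Define $T_b$ likewise. Both sets contain $c$, and $D\cup T_a\cup T_b$ is small because $2(2k+1)<h$.

Each indicator of $\sigma(u)\subseteq T$ is supermodular in $T$. Moreover, $\sigma(v)$ lies in $T_a\cup T_b$ but in neither set. Hence
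$$\psi(T_a\cup T_b)+\psi(T_a\cap T_b)\le\psi(T_a)+\psi(T_b)-1=1,$$
contrary to (5). This proves the claim.

Let $T_0=\bigcup_{v\in\partial D}\sigma(v)$. Then $|T_0|\le2k$ and $D\cup T_0$ is small. For $T_0\subseteq T\subseteq W$ with $D\cup T$ small, let $X$ be the set of nodes of $T$ with a neighbor in $W\setminus T$. Choose $T$ to minimize $|X|$, so that $|X|\le2k$.

The set $X$ can be matched into $W\setminus T$. Otherwise, by Hall's theorem, some $Q\subseteq X$ has a set $Q'$ of fewer than $|Q|$ neighbors there. The set $D\cup T\cup Q'$ is small, since $|\partial(D\cup T)|+|Q'|\le5k$. Replacing $T$ by $T\cup Q'$ would then reduce $|X|$.

Restrict each row $v\in\partial D$ of $H_D$ to $\sigma(v)$, and consider the rows of $H_D$ that are now supported in $T$. They have a full solution on $T$, since otherwise Lemma 1 gives a nonempty $S\subseteq T$ with $\psi(S)\le0$. This solution gives terms of both signs to every row of $\partial D$. It also gives an aligned edge to every rigid node of $T\setminus X$.

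Sign the partners of $X$ so that the matching edges are aligned. The extension step, applied to the rigid nodes of $W$, now gives a full solution of $H_D$. ∎

**Theorem 3.** *There is a verifiable condition $\mathcal C$ such that every undirected signed graph with $n\ge2$ nodes satisfies*
$$\kappa_{\mathcal C}(G)\le\frac{8n}{\log n}\,\kappa(G).$$

*Proof.* Put $L=\log n$. Let $\mathcal C$ consist of the pairs $(G,V)$ and the pairs $(G,Z)$ for which:

- $G$ has a tree decomposition with at most $n+1$ bags, each of size at most $9L$, in which every node outside $Z$ lies in only one bag;
- $Z$ controls $G$.

*Verification.* The certificate is the decomposition. Given it, we decide in polynomial time whether $Z$ controls $G$. Fix $\lambda\in\{-1,0,1\}$, and let $K_i$ be the set of nodes of bag $i$ outside $Z$. These sets partition $V\setminus Z$. All neighbors of $K_i$ lie in bag $i$, so no edge joins two different sets $K_i$.

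Consider sign vectors that vanish on $Z$. Apart from the balance of the rows of $Z$, the conditions of Lemma 2 split into independent conditions on the sets $K_i$. By linear programming, we list the admissible sign vectors on each $K_i$; there are at most $3^{9L}$ candidates. It remains to decide whether one can pick a vector from each list, not all zero, so that every row of $Z$ is balanced.

Root the tree and compute, from the leaves upward, the attainable states of each subtree. A state records whether a nonzero vector has been picked and, for each node of $Z$ in the top bag, which nonzero signs occur among its terms so far. There are at most $2\cdot4^{9L}$ states. Children are merged one at a time by taking unions, and the row of a node is required to be balanced once the highest bag containing it has been processed. This takes polynomial time, so $\mathcal C$ is verifiable.

*Size.* Let $Z$ control $G$, with $|Z|=k=\kappa(G)$. If $k>L$, then $|V|<kn/L$ and we are done. Otherwise, by Lemma 6, $G$ has a tree decomposition with bags of size at most $5k+2\le7k$. We may take its tree to be rooted, with at most two children per bag. Say that each node is *owned* by the highest bag containing it.

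Repeatedly detach a lowest subtree of the remaining tree that owns at least $L$ nodes. At most $n/L$ pieces are detached, and each owns fewer than $2L$ nodes outside its root bag. Whatever remains at the end owns fewer than $L$ nodes. Merge each piece, and the remainder, into a single bag. The new bags have size at most $2L+7k\le9L$.

A node that lies in two new bags belongs to the root bag of a detached piece. Add these root bags to $Z$. The enlarged set still controls $G$, satisfies $\mathcal C$, and has at most $k+7kn/L\le8kn/L$ nodes. ∎

## VI. Conclusion

For undirected signed networks, the signed zero forcing condition of [1] can demand a factor of order $n$ more control nodes than necessary, and a different verifiable condition reduces this factor to $O(n/\log n)$. No verifiable condition saves a power of $n$ unless NP = coNP, and under Hypothesis 1 none saves a higher power of $\log n$. Both lower bounds hold for positively weighted networks without self-loops.

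The lower bounds rely on symmetry and on the zero eigenvalue. We have not determined the best loss for directed networks. For undirected networks with no prescribed zero on the diagonal, we have shown only that it is $O(n^{2/3})$.
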